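# Only the noise needs a rate: A short proof of strong consistency for dimension estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of signals in noisy data is commonly read off from the eigenvalues of a sample covariance matrix. Ubaru, Seghouane and Saad proposed a criterion for this task that can also stop a Krylov iteration. Their main theorem says that it is strongly consistent whenever its penalty weight satisfies $C_n/n\to0$ and $C_n/\log\log n\to\infty$. We give a short proof for this whole range of penalties. The sample covariance is compared with the empirical signal covariance, whose rank never exceeds the true dimension, and the remainder is controlled by a product of independent factors of mean one. The only probability theorems quoted without proof are the strong law of large numbers and the Borel–Cantelli lemma. The signals need only two moments, and the argument also applies to Ritz values.

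## 1 Introduction

Principal component analysis and array processing both start by deciding how many directions in the data carry signal. A standard way to decide is to minimize a measure of misfit plus a penalty on the dimension. Such a rule is *strongly consistent* if, with probability one, it returns the true dimension for all sufficiently large sample sizes $n$.

Ubaru, Seghouane and Saad [14] measure misfit by the squared distance of the discarded eigenvalues from the noise variance. Their main result, [14, Theorem 4.1], is the strong consistency of this rule. This note gives a simpler proof.

**Prior Work:** Information criteria for counting signals go back to Wax and Kailath [17], and penalties on the scale $\log\log n$ to Hannan and Quinn [7]. The closest predecessor of the theorem is due to Zhao, Krishnaiah and Bai [18], who treat a likelihood criterion under the same conditions on the penalty. Both [14] and [18] exclude underestimation and overestimation in turn, starting from the estimate

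$$
\ell_k-\lambda_k=O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big)\quad\text{a.s., for every }k, \tag{1.1}
$$

which relates sample and population eigenvalues. In [14] this estimate is quoted, and it carries the difficulty of the theorem. Its usual derivation combines eigenvalue perturbation with the Hartman–Wintner law of the iterated logarithm [8]. The standard proofs of that law, including the short one of de Acosta [5], require truncation, exponential bounds for the truncated sums, and a division of time into blocks. More recently, Nguyen and Hirose [10] treated likelihood criteria in factor analysis by empirical process methods, assuming four moments. We know of no other proof for the criterion of [14].

The devices used below have earlier sources. The empirical signal covariance is familiar from the conditional signal model of array processing [12]. Successive differences of a criterion appear in [1] and, next to the true dimension, in [14, §4.2]; see [2] for the related thresholding view. Quadratic substitutes for the exponential were used by Delyon [6] and Catoni [3]. Obtaining iterated logarithm bounds from Ville's inequality [15] at many scales goes back to Darling and Robbins [4]. See Koolen [9] and Orabona [11] for short versions, and Wang and Ramdas [16] for the finite variance case. Lemma 3.1 is a weak form of the Hartman–Wintner law, and its proof is a stripped-down use of these ideas.

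**Contributions:** We combine these devices into a complete proof, about a page long, that does not pass through (1.1).

- The fluctuation of the signal stays inside a matrix of low rank, so no convergence rate is needed for the signal eigenvalues.
- The one rate that is needed is proved directly, without truncation, blocks of time or Gaussian integrals.
- A single limit for the increments of the criterion excludes all wrong dimensions.

The proof covers signals for which (1.1) is false (Section 4.2). It also justifies stopping at the first increase of the criterion.

## 2 Preliminaries

**Notation:** Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or spectral norm. The eigenvalues of a symmetric matrix $\mathbf F$ are $\mu_1(\mathbf F)\ge\mu_2(\mathbf F)\ge\cdots$. We abbreviate $L_n=\log\log n$. Limits are taken as $n\to\infty$ with the model fixed, and constants in almost sure (a.s.) $O(\cdot)$ bounds may be random.

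**Problem Formulation:** We observe

$$
\mathbf x_i=\mathbf y_i+\sqrt\sigma\,\mathbf z_i\in\mathbb R^p,\qquad \mathbf y_i=\mathbf M\mathbf s_i,\qquad i=1,2,\dots,
$$

where $\sigma>0$ and $\mathbf M$ is a $p\times q$ matrix of rank $q<p$. The pairs $(\mathbf s_i,\mathbf z_i)$ are i.i.d., and $\mathbf s_i$ is independent of $\mathbf z_i$. The signal $\mathbf s_i$ has mean zero and a positive definite covariance $\mathbf R$. The noise $\mathbf z_i$ has mean zero, covariance $\mathbf I$ and finite fourth moments. The Gaussian model of [14] is a special case.

The population covariance $\mathbf M\mathbf R\mathbf M^T+\sigma\mathbf I$ has eigenvalues

$$
\lambda_1\ge\dots\ge\lambda_q>\lambda_{q+1}=\dots=\lambda_p=\sigma .
$$

The task is to recover $q$ from the eigenvalues $\ell_k=\mu_k(\mathbf S_n)$ of $\mathbf S_n=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^T$.

## 3 Proposed Approach

The criterion of [14] is

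$$
IC(k)=\frac{n}{2\sigma^2}\sum_{i=k+1}^p(\ell_i-\sigma)^2-C_n\frac{(p-k)(p-k-1)}2 .
$$

Its normalized increments each involve just one eigenvalue:

$$
\Delta_k:=\frac{IC(k)-IC(k-1)}{C_n}=(p-k)-\frac{n(\ell_k-\sigma)^2}{2\sigma^2C_n}. \tag{3.1}
$$

We therefore need $\ell_k$ to stay away from $\sigma$ for $k\le q$, and to approach $\sigma$ quickly for $k>q$.

### 3.1 Derivation

We use two classical inequalities. Each is proved in a few lines in Appendix A.

**Proposition 3.1 (Weyl).** *Symmetric matrices $\mathbf F,\mathbf G$ of the same order satisfy $|\mu_k(\mathbf F)-\mu_k(\mathbf G)|\le\|\mathbf F-\mathbf G\|$ for every $k$.*

**Proposition 3.2 (Ville).** *If $f_1,f_2,\dots$ are independent nonnegative random variables of mean one, then for every $a>0$,*

$$
\Pr(f_1\cdots f_n\ge a\text{ for some }n\ge1)\le 1/a .
$$

The second inequality gives the rate we need.

**Lemma 3.1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero and variance $v<\infty$. Then $D_n=\xi_1+\dots+\xi_n$ is $O(\sqrt{nL_n})$ a.s.*

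*Proof.* For every real $x$,

$$
1+x+x^2\ \ge\ \frac1{1-x+x^2}\ \ge\ e^{x-x^2},
$$

because the two quadratics are positive with product $1+x^2+x^4$, and $1+u\le e^u$. For $t>0$, the factors

$$
f_i=\frac{1+t\xi_i+t^2\xi_i^2}{1+t^2v}
$$

are thus independent and positive, have mean one, and satisfy

$$
f_1\cdots f_n\ge\exp(tD_n-t^2V_n),\qquad V_n=\sum_{i=1}^n(\xi_i^2+v).
$$

For each integer $j\ge1$, apply Proposition 3.2 with $t=e^{-j}$ and $a=j^2$. Since $\sum j^{-2}<\infty$, the Borel–Cantelli lemma shows that a.s., for all sufficiently large $j$,

$$
D_n\le e^{-j}V_n+2e^j\log j\qquad\text{for all }n\text{ simultaneously}.
$$

Take $j=\lceil\frac12\log(n/L_n)\rceil$, which tends to infinity and is eventually at most $\log n$. For large $n$ this gives

$$
D_n\le (V_n/n+2e)\sqrt{nL_n},
$$

and $V_n/n\to2v$ a.s. by the strong law. The same argument applies to $-\xi_i$. ∎

We apply this only to the terms of $\mathbf S_n$ that involve noise. Put

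$$
\mathbf A_n=\frac1n\sum_{i=1}^n\mathbf y_i\mathbf y_i^T,\qquad \mathbf E_n=\mathbf S_n-\sigma\mathbf I-\mathbf A_n .
$$

**Lemma 3.2.** *Almost surely, $\ell_k\to\lambda_k>\sigma$ for $k\le q$, and*

$$
|\ell_k-\sigma|\le\|\mathbf E_n\|=O\big(\sqrt{L_n/n}\big)\qquad\text{for }k>q .
$$

*Proof.* The first claim follows from the strong law for $\mathbf S_n$ and Proposition 3.1.

The matrix $\mathbf A_n$ is positive semidefinite and its range lies in that of $\mathbf M$. Hence $\mu_k(\mathbf A_n)=0$ for $k>q$, and Proposition 3.1 gives $|\ell_k-\sigma|\le\|\mathbf E_n\|$. Finally,

$$
n\mathbf E_n=\sum_{i=1}^n\Big[\sqrt\sigma\,(\mathbf y_i\mathbf z_i^T+\mathbf z_i\mathbf y_i^T)+\sigma(\mathbf z_i\mathbf z_i^T-\mathbf I)\Big].
$$

The summands are i.i.d. Their entries have mean zero and finite variance, since $\mathbf y_i$ and $\mathbf z_i$ are independent and have two and four moments, respectively. Apply Lemma 3.1 to each of the $p^2$ entries. ∎

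## 4 Analysis

We now state the consistency theorem and a version for Ritz values, and then examine the hypotheses.

### 4.1 Strong consistency

**Theorem 4.1.** *Suppose that $C_n/n\to0$ and $C_n/\log\log n\to\infty$. If $q\le p-2$, then almost surely, for all large $n$, the unique minimizer of $IC$ on $\{0,\dots,p\}$ is $q$. If $q=p-1$, the same holds on $\{0,\dots,p-1\}$.*

The proof, in Appendix B, substitutes Lemma 3.2 into (3.1). The conclusion passes to any smaller set of candidates that contains $q$.

A Krylov method replaces $\mathbf S_n$ by its compression to a subspace. Compression increases neither the rank of $\mathbf A_n$ nor the norm of $\mathbf E_n$, so the argument carries over.

**Corollary 4.1.** *Let $C_n$ be as above, $1\le q\le p-2$ and $q<d\le p$. For each $n$, let $\mathbf Q_n$ be a $p\times d$ matrix with orthonormal columns, possibly depending on the data. Put $\theta_k=\mu_k(\mathbf Q_n^T\mathbf S_n\mathbf Q_n)$ and, for $0\le k\le d$,*

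$$
\widetilde{IC}(k)=\frac n{2\sigma^2}\Big(\|\mathbf S_n-\sigma\mathbf I\|_F^2-\sum_{i=1}^k(\theta_i-\sigma)^2\Big)-C_n\frac{(p-k)(p-k-1)}2 .
$$

*Suppose that $\liminf\theta_q>\sigma$ a.s. Then almost surely, for all large $n$, $q$ is both the unique minimizer of $\widetilde{IC}$ and the first $k$ with $\widetilde{IC}(k+1)>\widetilde{IC}(k)$.*

The proof is also in Appendix B. Taking $\mathbf Q_n=\mathbf I$ shows that stopping at the first increase of $IC$ is strongly consistent. This statement differs from [14, Corollary 4.1], which rescales $\sigma$. Here $\sigma$ is the true noise variance, and one subspace serves all $k$.

### 4.2 Role of the assumptions

*The case $q=p-1$.* The standing assumption in [14] is $q\ll p$, so this case does not arise there. When it does arise, the candidate $k=p$ must be omitted, because (3.1) gives $IC(p)\le IC(p-1)$ for every sample.

*The penalty.* An estimate like Lemma 3.1 is part of what the theorem asserts. Take $p=2$, $q=0$ and $\sigma=1$. The inequality $IC(1)>IC(0)$ reads $n(\ell_1-1)^2<2C_n$. Since $\ell_1\ge(\mathbf S_n)_{11}$, the theorem implies that a.s.

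$$
\sum_{i=1}^n(z_{i1}^2-1)<\sqrt{2nC_n}\quad\text{for all large }n,
$$

however slowly $C_n/\log\log n$ diverges. This is why we have proved the lemma rather than quoted it.

*The moments of the signal.* Suppose that $\mathbb E\|\mathbf s_1\|^4=\infty$. Then

$$
n\sum_{k=1}^p(\ell_k-\lambda_k)=\sum_{i=1}^n\big(\|\mathbf x_i\|^2-\mathbb E\|\mathbf x_i\|^2\big)
$$

is a sum of centered i.i.d. variables of infinite variance. By Strassen's converse to the law of the iterated logarithm [13], such a sum is a.s. not $O(\sqrt{nL_n})$. Thus (1.1) fails, while Theorem 4.1 still holds. Strassen's result is used only for this comparison.

## A Proofs for the derivation

**Proof of Proposition 3.1.** Let the order be $m$, and choose orthonormal eigenbases ordered by decreasing eigenvalue. The span of the first $k$ eigenvectors of $\mathbf F$ and the span of the last $m-k+1$ eigenvectors of $\mathbf G$ share a unit vector $\mathbf u$. Hence

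$$
\mu_k(\mathbf F)-\mu_k(\mathbf G)\le\mathbf u^T\mathbf F\mathbf u-\mathbf u^T\mathbf G\mathbf u\le\|\mathbf F-\mathbf G\| .
$$

Now exchange $\mathbf F$ and $\mathbf G$. ∎

**Proof of Proposition 3.2.** Put $W_n=f_1\cdots f_n$, and let $H_i$ be the event that $i$ is the first index with $W_i\ge a$. These events are disjoint, and $W_i1_{H_i}$ is independent of the later factors. Therefore

$$
1=\mathbb E W_n\ge\sum_{i\le n}\mathbb E[W_n1_{H_i}]=\sum_{i\le n}\mathbb E[W_i1_{H_i}]\ge a\sum_{i\le n}\Pr(H_i).
$$

Let $n\to\infty$. ∎

## B Proofs for the analysis

**Proof of Theorem 4.1.** By hypothesis, $C_n>0$ for large $n$, $n/C_n\to\infty$ and $L_n/C_n\to0$. So Lemma 3.2 and (3.1) give, almost surely,

$$
\Delta_k\longrightarrow\begin{cases}-\infty,&k\le q,\\ p-k,&k>q.\end{cases} \tag{B.1}
$$

Thus $IC(0)>\dots>IC(q)$ for large $n$, which settles the case $q=p-1$. If $q\le p-2$, then for each of the finitely many $k>q$ we also have

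$$
\frac{IC(k)-IC(q)}{C_n}=\sum_{i=q+1}^k\Delta_i\longrightarrow\sum_{i=q+1}^k(p-i)\ \ge\ p-q-1\ >\ 0 .\qquad∎
$$

**Proof of Corollary 4.1.** We have

$$
\mathbf Q_n^T\mathbf S_n\mathbf Q_n-\sigma\mathbf I=\mathbf Q_n^T\mathbf A_n\mathbf Q_n+\mathbf Q_n^T\mathbf E_n\mathbf Q_n .
$$

The first matrix on the right is positive semidefinite of rank at most $q$, and the second has norm at most $\|\mathbf E_n\|$. Proposition 3.1 and Lemma 3.2 give $|\theta_k-\sigma|=O(\sqrt{L_n/n})$ a.s. for $q<k\le d$. For $k\le q$, the hypothesis gives $\liminf\theta_k>\sigma$.

The normalized increments of $\widetilde{IC}$ are given by (3.1) with $\theta_k$ in place of $\ell_k$, so they obey (B.1) for $k\le d$. As in the preceding proof, $q$ is eventually the unique minimizer. Moreover, the first $q$ increments are eventually negative, while the next tends to $p-q-1>0$. The first increase therefore occurs from $q$ to $q+1$. ∎
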